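# Sharp rates and exact asymptotics of maximum bridge-margin classification with an application to deep linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the maximum $\ell_\gamma$-margin classifier generalizes for $0<\gamma<1$, the nonconvex range that arises from linear networks of depth $D=2/\gamma\ge3$. The data are $n$ observations of $p$ Gaussian features, labelled by an $s$-sparse halfspace. When a small fraction $\eta$ of the labels is flipped, we prove matching upper and lower bounds of order $(s\log p/n)^{(2-\gamma)/(2+\gamma)}+\eta^{1/3}$ on the excess error. On clean labels this is polynomially faster than the rate of the maximum $\ell_1$-margin classifier. When the noise level is fixed, we obtain the exact limit of the test error from a stochastic control problem. Under label flips the limit lies strictly between the Bayes error and $1/2$, so the benign overfitting known for $\gamma=1$ fails for every $\gamma<1$.

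## 1 Introduction

When features outnumber observations, many linear classifiers fit the training labels perfectly, and the training error cannot choose among them. The usual choice is the classifier with the largest margin relative to some norm. In this paper the norm is replaced by the bridge penalty $\|w\|_\gamma^\gamma=\sum_j|w_j|^\gamma$ of Frank and Friedman (1993), with $0<\gamma<1$. We call a solution of

$$\min_{w\in\mathbb R^p}\|w\|_\gamma^\gamma\quad\text{subject to}\quad y_i\langle x_i,w\rangle\ge1,\quad i=1,\dots,n,\tag{1}$$

a **bridge-margin classifier**.

Problem (1) is a basic model of what depth does to a learner. Gunasekar et al. (2018) show that maximizing the Euclidean margin of a diagonal or convolutional linear network of depth $D$ amounts to solving (1) with $\gamma=2/D$, in the original or the Fourier coordinates respectively. Wei et al. (2019) show that global minimizers of the logistic loss approach the maximum margin as weight decay vanishes. Deeper networks thus have a stronger preference for sparsity. Two statistical questions follow. Does the stronger preference improve the learning rate on clean labels? Is it still harmless to fit noisy labels?

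### 1.1 Existing approaches to maximum-margin generalization

Both questions have been answered for $\gamma=1$, which is depth two. Chinot et al. (2022) bound the error on clean labels by $(s/n)^{1/3}$, up to logarithms. Stojanovic et al. (2024) show that the exponent $1/3$ is tight. It is far from the rate $s\log p/n$ obtained by searching over sparse classifiers (Jacques et al., 2013). Stojanovic et al. also show that with noisy labels the error in direction vanishes at rate $1/\sqrt{\log(p/n)}$, so overfitting is benign. Liang and Sur (2022) give exact limits when $p$ is proportional to $n$.

For $1<\gamma<2$, Donhauser et al. (2022) find that a weaker preference for sparsity can be better under noise. Related results for minimum-norm regression include Wang et al. (2022), Kur and Pathak (2026), Barzilai and Shamir (2026) and Adamczak et al. (2026).

These analyses use convexity, through Gaussian comparison theorems, duality or the geometry of norms. To our knowledge, neither question has been answered for any $\gamma\in(0,1)$.

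### 1.2 Main results and contributions

Our **first contribution** is the sharp rate $(s\log p/n)^{(2-\gamma)/(2+\gamma)}+\eta^{1/3}$, with no logarithmic gap between the upper and lower bounds. It holds for every classifier that solves (1) within a constant factor.

Our **second contribution** is the exact limit of the test error under a fixed noise mechanism. Although (1) is nonconvex, its limit reduces to a family of convex control problems. Under label flips, overfitting is *tempered* in the sense of Mallinar et al. (2022): the classifier is inconsistent but beats random guessing.

Our **third contribution** describes the two ends of the range. As $\gamma\uparrow1$ the limiting error in direction vanishes. As $\gamma\downarrow0$ it is determined by a one-dimensional probit regression.

Section 2 gives the rate and Section 3 the exact limit. Section 4 applies both to deep linear networks, and Section 5 concludes. All proofs are in the Appendix.

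## 2 The bridge-margin classifier and matching bounds for its generalization error

### 2.1 Margin, generalization error and label noise

**Definition 1 (Approximate solutions and errors).**

1. A vector is **feasible** if it satisfies the constraints in (1). It is **$A$-approximate** if, in addition, its penalty is at most $A$ times the minimum.
2. The **generalization error** of $w$ is $\mathcal R(w)=P(y\langle x,w\rangle\le0)$, for a new observation $(x,y)$.
3. The **angular error** $\mathcal E(w)$ is the angle between $w$ and the true direction $\beta$, divided by $\pi$.

**Assumptions**

**A1.** The observations are i.i.d., with $x\sim N(0,I_p)$ and $P(y=1\mid x)=f(\langle x,\beta\rangle)$, where $y\in\{-1,1\}$. The unit vector $\beta$ has $s$ nonzero entries.

**A2.** As $n\to\infty$, we have $s\log p=o(n)$ and $p\ge n^{1+c_0}$ for a fixed $c_0>0$.

**A3.** The label is $\operatorname{sign}\langle x,\beta\rangle$, flipped independently with probability $\eta=\eta_n<1/2$. Either $\eta=0$ or $n\eta\to\infty$.

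Since $p>n$, problem (1) has a solution almost surely. Under A3 the Bayes error is $\eta$, and $\mathcal R(w)=\eta+(1-2\eta)\mathcal E(w)$.

Throughout, $\gamma\in(0,1)$ is fixed, $\|\cdot\|$ is the Euclidean norm, and inequalities between vectors are entrywise. "With high probability" means with probability tending to one. The positive constants $c,C$ may change from line to line but do not depend on $n$. We put

$$q=2-\gamma,\qquad L=\log(p/n),\qquad N=\frac n{2L},\qquad J(w)=N^{-q/2}\|w\|_\gamma^\gamma .$$

By A2, $L\asymp\log p$, $L\ge c_0\log n$ and $s/N\to0$. The function $J$ is subadditive and homogeneous of degree $\gamma$. By Hölder's inequality, a unit vector with $k$ nonzero entries has $J\le(k/N)^{q/2}$, and every $v$ satisfies

$$\big(\|v\|_1/\sqrt N\big)^{q}\le J(v)\,\|v\|^{2-2\gamma}.\tag{2}$$

To separate the signal from the other features, let $S_i=y_i\langle x_i,\beta\rangle$. Let $\xi_i$ be $y_ix_i$ with its component along $\beta$ replaced by an independent standard normal variable. The $n\times p$ matrix $\Xi$ with rows $\xi_i$ is standard Gaussian and independent of $(S_i)$. Moreover,

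$$y_i\langle x_i,w\rangle=\alpha S_i+\langle\xi_i,v\rangle\qquad\text{for }w=\alpha\beta+v,\quad v\perp\beta.\tag{3}$$

### 2.2 The upper and lower bounds for the generalization error

The first lemma limits how far a vector of small penalty can move the margins.

**Lemma 1 (Averages over selected observations).** *Assume A1–A2, and let $I$ be a nonempty set of observations determined by $(S_i)$. With high probability, for all $v$,*

$$\Big|\frac1{|I|}\sum_{i\in I}\langle\xi_i,v\rangle\Big|\le\omega,\qquad\frac1{|I|}\sum_{i\in I}|\langle\xi_i,v\rangle|\ge\sqrt{\frac2\pi}\,\|v\|-\omega,\qquad\text{where }\ \omega=C\|v\|_1\sqrt{\frac n{N|I|}}.$$

The next two lemmas construct feasible vectors. Split the coordinates outside the support of $\beta$ into groups of size $\lceil p/\log^2n\rceil$. For large $n$ there are at least $\frac12\log^2n$ groups, and we shall use $O(\log n)$ of them. A group is *fresh* if its columns of $\Xi$ have not been inspected. Let $\mathcal G$ denote the information in $(S_i)$ and in everything used so far.

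**Lemma 2 (Steering the margins).** *Assume A1–A2. Let $u\in\mathbb R^n$ be a $\mathcal G$-measurable unit vector, and let $k\le n$ be deterministic with $k\to\infty$. A fresh group supports a unit vector $z$ with $k$ nonzero entries such that*

$$\Xi z=g+\lambda u.$$

*Here $g\sim N(0,I_n)$ is independent of $\mathcal G$, and $\lambda\ge(1-o(1))\sqrt{nk/N}$ with probability at least $1-n^{-c}$.*

**Lemma 3 (Repairing violated constraints).** *Assume A1–A2. Fix $\delta\in(0,1]$, and let $m\le n$ be deterministic with $m/L\to\infty$. Suppose that a $\mathcal G$-measurable $M\in\mathbb R^n$ satisfies, with high probability,*

$$\|(1-M)_+\|^2\le\delta^2m,\qquad\sum_ie^{-(M_i-1)_+/\delta}\le m.$$

*Then with high probability there is a $v$, supported on $\lceil\log_2n\rceil$ fresh groups, such that*

$$\min_i(M+\Xi v)_i\ge1-o(1),\qquad J(v)\le C\delta^\gamma(m/n)^{q/2},$$

*where $C$ depends only on $\gamma$.*

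Selecting fresh columns by their correlation with a target is the encoding step of Venkataramanan et al. (2014). Lemma 3 is a one-sided counterpart of the quotient property that Saab and Yılmaz (2010) use for linear equations.

**Theorem 1 (The sharp rate).** *Assume A1–A3, fix $A\ge1$ and $c_1>0$, and put*

$$\varepsilon=(s/N)^{\frac{2-\gamma}{2+\gamma}}+\eta^{1/3}.$$

*There are positive constants $\eta_0,c,C$, depending only on $\gamma,A,c_0,c_1$, with the following property. If $\eta\le\eta_0$, then with high probability every $A$-approximate $\hat w$ satisfies:*

1. *$\mathcal E(\hat w)\le C\varepsilon$.*
2. *$\mathcal E(\hat w)\ge c\varepsilon$, provided that either $\eta^{1/3}\ge\varepsilon/2$ or all nonzero entries of $\beta$ have magnitude at least $c_1/\sqrt s$.*

Three features of the theorem deserve comment.

- (*Clean labels*) Recall that $s/N\asymp s\log p/n$. The exponent rises from $1/3$ to $1$ as $\gamma$ falls from $1$ to $0$. Every $\gamma<1$ improves on the $\ell_1$ exponent, and none reaches the exponent of a search over sparse classifiers.
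- (*The price of fitting noise*) Noise of level $\eta$ costs $\eta^{1/3}$, which is much larger than the Bayes error when $\eta$ is small.
- (*Fragility of the fast rate*) Suppose $s$ is fixed and $p$ is polynomial in $n$. Any diverging number of flipped labels, however slowly it grows, pushes the error above $n^{-1/3}$.

## 3 Asymptotic properties of the generalization error under fixed label noise

### 3.1 Definition of the limiting control problem

Let $S$ have the law of $S_1$, and let $B$ be an independent standard Brownian motion, both on their canonical product space. A *control* is a process that is progressively measurable for the filtration generated by $S$ and $B$. We write $G$ for a standard normal variable independent of $S$.

**Definition 2 (Cost, deficit and plans).** For $\alpha\in\mathbb R$, $T\ge0$ and a control $b$, the **cost** and the **deficit** of $(\alpha,T,b)$ are

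$$\int_0^T\big(\mathbb Eb_t^2\big)^{q/2}dt\qquad\text{and}\qquad\Big(1-\alpha S-B_T-\int_0^Tb_t\,dt\Big)_+.$$

A **plan** is a triple with finite cost and almost surely zero deficit. The infimum of the cost over plans is denoted by $V$.

### 3.2 Outline and assumptions for the limit theorem

Informally, we add the coordinates of $v$ in (3) in decreasing order of magnitude, and use their accumulated squared norm as time. The margin of a typical observation starts at $\alpha S$. Each added feature contributes Gaussian noise, and the freedom to select features contributes a drift. By Lemma 2, a drift $b$ over a time $\Delta$ takes about $N\Delta\,\mathbb Eb^2$ features. Their contribution to $J$ is $\Delta(\mathbb Eb^2)^{q/2}$.

The main task is to prove that a joint search over all features does no better than this sequential construction. We use nested entropy constraints, as in the generalized random energy model of Derrida (1985), and convert them into a control with the coupling of Talagrand (1996). Control problems also describe what efficient algorithms achieve in perceptron-type models (El Alaoui and Sellke, 2022; Montanari and Zhou, 2024). Here the control problem describes the global optimum.

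**Further assumption**

**A4.** The function $f$ does not depend on $n$. In addition, $P(S<0)>0$ and $\mathbb ES>0$.

A4 replaces A3 in this section, and constants may now depend on $f$. The assumption covers flips at a fixed rate $\eta\in(0,1/2)$, as well as logistic and probit labels.

### 3.3 Propositions needed for the limit theorem

**Lemma 4 (Removing a deficit).** *Let $(\alpha,T,b)$ have finite cost and deficit $H$. For every $\Delta>0$, it extends to a plan with horizon $T+\Delta$ at an additional cost of at most $\|H\|_{L^2}^q\Delta^{1-q}+(2/\gamma)\Delta^{\gamma/2}$.*

**Proposition 1 (Identification of the limit).** *Under A1 and A4, $V\in(0,\infty)$ and the infimum is attained. There is a pair $(\alpha_*,T_*)\in(0,\infty)^2$ such that $(\alpha,T)\to(\alpha_*,T_*)$ along every sequence of plans whose costs tend to $V$.*

**Proposition 2 (Attainability of the limiting cost).** *Under A1, A2 and A4, for every $\delta>0$ there is, with high probability, a feasible $w$ with $J(w)\le V+\delta$.*

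**Lemma 5 (Uniform bounds for sparse directions).** *Assume A1, A2 and A4. With high probability,*

$$\|\Xi v\|/\sqrt n\le4\big(\|v\|+\|v\|_1/\sqrt N\big)\quad\text{for all }v.\tag{4}$$

*Further, fix an integer $K\ge0$, numbers $\Gamma,\delta>0$ and a bounded Lipschitz function $\psi$ on $\mathbb R^{K+1}$. With high probability, for all orthonormal $z_1,\dots,z_K$ whose supports have a union of size $k\le\Gamma N$,*

$$\frac1n\sum_i\psi\big(S_i,\langle\xi_i,z_1\rangle,\dots,\langle\xi_i,z_K\rangle\big)\le\log\mathbb Ee^{\psi(S,G_1,\dots,G_K)}+\frac k{2N}+\delta,\tag{5}$$

*where the $G_j$ are independent standard normal variables, independent of $S$.*

### 3.4 Main results for noisy labels

**Theorem 2 (The exact limit).** *Assume A1, A2 and A4, and let $A_n\downarrow1$. Uniformly over $A_n$-approximate $\hat w$, and in particular over all solutions of (1),*

$$J(\hat w)\to V,\qquad\langle\hat w,\beta\rangle\to\alpha_*,\qquad\|\hat w-\langle\hat w,\beta\rangle\beta\|^2\to T_*$$

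*in probability. Consequently, with $\theta_\gamma=\alpha_*/\sqrt{T_*}\in(0,\infty)$,*

$$\mathcal E(\hat w)\to\frac1\pi\arctan\frac1{\theta_\gamma},\qquad\mathcal R(\hat w)\to P(\theta_\gamma S+G<0).$$

**Corollary 1 (Tempered overfitting).** *Assume A1–A2, with labels flipped at a fixed rate $\eta\in(0,1/2)$. The limiting generalization error lies strictly between $\eta$ and $1/2$. It is of exact order $\eta^{1/3}$ as $\eta\downarrow0$.*

**Corollary 2 (The two ends of the range).** *Assume A1 and A4, and let $\Phi$ be the standard normal distribution function.*

1. *As $\gamma\uparrow1$, $\theta_\gamma\to\infty$.*
2. *As $\gamma\downarrow0$, $\theta_\gamma\to\arg\max_\theta\mathbb E\log\Phi(\theta S)$.*

Part 1 agrees with the benign overfitting known at $\gamma=1$. For part 2, consider probit labels, $f(t)=\Phi(\theta_0t)$ with $\theta_0>0$. The maximizer is then $\theta_0$, and the limiting error tends to $2\,\mathbb E[f(G)(1-f(G))]$. This is the formula of Cover and Hart (1967) for the error of the nearest-neighbour rule.

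## 4 Application to deep linear networks

A diagonal linear network of depth $D$ computes $x\mapsto\langle x,w\rangle$, where $w$ is the entrywise product of weight vectors $w_1,\dots,w_D$. By the arithmetic-geometric mean inequality, the least value of $\sum_l\|w_l\|^2$ for a given $w$ is $D\|w\|_{2/D}^{2/D}$. The network of least norm with unit margin therefore solves (1) with $\gamma=2/D$.

**Corollary 3 (The effect of depth).** *Fix $D\ge3$. Under the conditions of both parts of Theorem 1, this network satisfies, with high probability,*

$$\mathcal E(\hat w)\asymp\Big(\frac{s\log p}n\Big)^{\frac{D-1}{D+1}}+\eta^{1/3}.$$

*Under A1, A2 and A4, its generalization error tends in probability to $P(\theta_{2/D}S+G<0)$.*

| Depth | Exponent on clean labels | Overfitting at a fixed flip rate |
|---|---|---|
| 2 (Stojanovic et al., 2024) | $1/3$ | benign |
| 3 | $1/2$ | tempered |
| 4 | $3/5$ | tempered |
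| $D\ge3$ | $(D-1)/(D+1)$ | tempered |

For full-width linear convolutional networks, the penalty acts on the moduli of the discrete Fourier coefficients (Gunasekar et al., 2018). Up to constant factors, this is the bridge penalty in the real orthonormal Fourier basis. Theorem 1 allows constant factors, and the design is rotation invariant. The rate in Corollary 3 therefore also holds for these networks, with the conditions on $\beta$ imposed in that basis.

## 5 Conclusion

For Gaussian features, a nonconvex margin improves the learning rate on clean labels and destroys consistency on noisy ones. Among diagonal linear networks of depth at least two, benign overfitting occurs only at depth two, while each further layer improves the exponent on clean labels.

Our results concern global and approximate solutions of (1). Gradient descent is known in general to reach only stationary points. Theorem 1 would apply to it if its margin were shown to be within a constant factor of the maximum, and we leave that question open. Correlated and non-Gaussian features are also outside our analysis.

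## Appendix

### Proof of Lemma 1

Condition on $(S_i)$. For $\psi(t)=t$ or $\psi(t)=|t|$, let

$$W=\sup_{\|v\|_1\le1}\Big|\frac1{|I|}\sum_{i\in I}\psi(\langle\xi_i,v\rangle)-\mathbb E\psi(\|v\|G)\Big|.$$

Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) bound $\mathbb EW$ by four times the expected $\ell_\infty$ norm of a $N(0,I_p/|I|)$ vector. Hence $\mathbb EW\le4\sqrt{2\log(2p)/|I|}$.

As a function of $\Xi$, $W$ is $|I|^{-1/2}$-Lipschitz. By Gaussian concentration, it exceeds its mean by $\sqrt{2\log p/|I|}$ with probability at most $1/p$. The lemma follows from homogeneity and $\log p\le Cn/N$. ∎

### Proof of Lemma 2

Select the $k$ columns of the group that have the largest inner products with $u$, and let $z$ equal $k^{-1/2}$ on them. Given $\mathcal G$, the components of the columns orthogonal to $u$ are independent of the selection. Thus $\Xi z=g^\perp+\lambda'u$, where $g^\perp$ is standard Gaussian on $u^\perp$. Take an independent $\zeta\sim N(0,1)$ and set $g=g^\perp+\zeta u$ and $\lambda=\lambda'-\zeta$.

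Let $\tau=(2L-2\sqrt L)^{1/2}$. The number of inner products above $\tau$ is binomial, with mean at least

$$\frac p{\log^2n}\cdot\frac{c\,e^{-L+\sqrt L}}{\sqrt L}=\frac{c\,n\,e^{\sqrt L}}{\sqrt L\log^2n}\ge2n$$

for large $n$. It is therefore at least $n\ge k$, except with probability $e^{-n/4}$. Also $P(\zeta>\sqrt L)\le e^{-L/2}\le n^{-c_0/2}$. Outside these two events,

$$\lambda\ge\tau\sqrt k-\sqrt L=(1-o(1))\sqrt{2kL}=(1-o(1))\sqrt{nk/N}.\qquad∎$$

### Proof of Lemma 3

Let $\Lambda=C_0\sqrt m$, with an absolute constant $C_0\ge2$ chosen below. Let $k=\lceil4\Lambda^2N/n\rceil$. Then $k\to\infty$, $k\le n$ for large $n$, and $k/N\le Cm/n$.

Put $M^0=M$, $h^t=(1-M^t)_+$ and $\delta_t=2^{-t}\delta$. In round $t=1,\dots,\bar t$, where $\bar t=\lceil\log_2n\rceil$, apply Lemma 2 with $u^t=h^{t-1}/\|h^{t-1}\|$. If $h^{t-1}=0$, use any nonnegative unit vector. Set

$$M^t=M^{t-1}+\delta_t\Xi z^t=M^{t-1}+\delta_t(g^t+\lambda_tu^t).$$

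The $g^t$ are independent standard Gaussian vectors, independent of $M$. With high probability all $\lambda_t\ge\Lambda$. Since $u^t\ge0$, we then have $M^t\ge M+W^t$, where $W^t=\sum_{l\le t}\delta_lg^l$.

Define

$$Q_t=\sum_i(g_i^t)^2\,\mathbf 1\{M_i+W_i^t<1\}.$$

If $M_i>1$, the indicator is at most $e^{-(M_i-1)/\delta}e^{-W_i^t/\delta}$, and $W_i^t/\delta$ is centred normal with variance below one. So for every $i$, conditionally on $M$, the first two moments of the $i$th summand are at most $C_1e^{-(M_i-1)_+/\delta}$, with $C_1$ absolute. The summands are conditionally independent. When the hypotheses on $M$ hold, Chebyshev's inequality gives $\max_tQ_t\le2C_1m$, except with probability $O(\bar t/m)=o(1)$. Choose $C_0$ so that $\sqrt{2C_1m}\le\Lambda/2$.

We show by induction that $\|h^{t-1}\|\le\delta_t\Lambda$. For $t=1$ this follows from the hypothesis. If it holds for $t$, then $\delta_t\lambda_tu^t\ge h^{t-1}$, so $h_i^t\le\delta_t|g_i^t|$. In addition, $h_i^t=0$ unless $M_i+W_i^t<1$. Therefore $\|h^t\|\le\delta_t\sqrt{Q_t}\le\delta_{t+1}\Lambda$.

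It follows that $\|h^{\bar t}\|\le\Lambda/n\to0$. The vector $v=\sum_t\delta_tz^t$ satisfies $J(v)\le(k/N)^{q/2}\sum_t\delta_t^\gamma\le C\delta^\gamma(m/n)^{q/2}$. ∎

### Proof of Theorem 1

All statements below hold with high probability, simultaneously for all $A$-approximate $\hat w$. The definition of $\varepsilon$ gives

$$J(\beta)\le(s/N)^{q/2}\le\varepsilon^{1+\gamma/2},\qquad\eta\le\varepsilon^3,\qquad\varepsilon N\to\infty.$$

By taking $\eta_0$ small and $n$ large, we may assume that $\varepsilon$ is below any required constant.

**Step 1: the minimum penalty.** On $(0,\infty)$ the density of $S$ is at most one. With probability $\eta$, $S$ is the negative of a half-normal variable. Hence

$$\mathbb Ee^{-(S/\varepsilon-1)_+}\le3\varepsilon,\qquad\mathbb E(1-S/\varepsilon)_+^j\le\varepsilon+C\eta\varepsilon^{-j}\quad(j=2,4).$$

For $M_i=S_i/\varepsilon$ and $\delta=1$, both sums in Lemma 3 thus have mean at most $C\varepsilon n$. Their variances, divided by $(\varepsilon n)^2$, are at most $C/(n\varepsilon)+C\eta/(n\varepsilon^6)$. This tends to zero, because the second term is either zero or at most $C/(n\eta)$.

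So Lemma 3 applies with $m=C\varepsilon n$. Its vector $v$ is supported off the support of $\beta$, and by (3) the vector $(1+o(1))(\beta/\varepsilon+v)$ is feasible. We conclude that

$$J(\hat w)\le C\varepsilon^{q/2}.$$

Write $w=\hat w/\|\hat w\|=\alpha\beta+v$, now with a new $v\perp\beta$. Put $\mu=1/\|\hat w\|$, $r=\|v\|$ and $d=\mu+r$. Then

$$\alpha S_i+\langle\xi_i,v\rangle\ge\mu,\qquad J(w)\le C\mu^\gamma\varepsilon^{q/2},\qquad J(v)\le J(w)+J(\beta)\le C(\mu+\varepsilon)^\gamma\varepsilon^{q/2}.\tag{6}$$

**Step 2: observations near the boundary.** Let $a\in(0,1]$ be deterministic with $na\to\infty$, and let $I=\{i:|S_i|\le a\}$. Since $|S_i|$ is half-normal, $|I|\ge na/2$.

On $I$ we have $\langle\xi_i,v\rangle\ge\mu-a$, and so $|\langle\xi_i,v\rangle|\le\langle\xi_i,v\rangle+2a$. Lemma 1 gives $\mu\le a+\omega$ and $\sqrt{2/\pi}\,r\le2a+2\omega$. Thus $d\le4(a+\omega)$. If $d\ge8a$, then $\omega\ge d/8$, which means $\|v\|_1/\sqrt N\ge cd\sqrt a$. By (2),

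$$d\ge8a\quad\Longrightarrow\quad J(v)\,r^{2-2\gamma}\ge c\,d^{q}a^{q/2}.\tag{7}$$

**Step 3: the upper bound.** Take $a=K_0\varepsilon$ for a constant $K_0\ge1$. If $d\ge8a$, then (6), (7) and $r\le d$ give

$$c\,d^\gamma(K_0\varepsilon)^{q/2}\le J(v)\le Cd^\gamma\varepsilon^{q/2}.$$

This is impossible for large $K_0$. Hence $d\le C\varepsilon$, and (6) and (2) yield

$$J(v)\le C\varepsilon^{1+\gamma/2},\qquad\|v\|_1/\sqrt N\le C\varepsilon^{3/2}.\tag{8}$$

Average the constraints over all observations. By Lemma 1, $\alpha\bar S\ge-C\varepsilon^{3/2}$, where the sample mean $\bar S$ is at least $1/2$. Since $\alpha^2=1-r^2$ is close to one, $\alpha\ge1/2$. Therefore $\mathcal E(\hat w)=\pi^{-1}\arcsin r\asymp r$ and $\|w-\beta\|\le2r\le C\varepsilon$. This proves part 1.

**Step 4: the lower bound when $\eta^{1/3}\ge\varepsilon/2$.** The set $I=\{i:S_i\le-1\}$ has at least $n\eta/4$ elements, and $\langle\xi_i,v\rangle\ge1/2$ on it. Lemma 1 gives $\|v\|_1/\sqrt N\ge c\sqrt\eta\ge c\varepsilon^{3/2}$. By (2) and (8),

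$$r^{2-2\gamma}\ge c\,\varepsilon^{3q/2-1-\gamma/2}=c\,\varepsilon^{2-2\gamma}.\tag{9}$$

Since $\gamma<1$, this gives $r\ge c\varepsilon$.

**Step 5: the lower bound when $\eta^{1/3}<\varepsilon/2$.** Now $\varepsilon\le2(s/N)^{(2-\gamma)/(2+\gamma)}=o(1)$. At most $4s\|w-\beta\|^2/c_1^2\le s/2$ coordinates in the support of $\beta$ have $|w_j|<c_1/(2\sqrt s)$. Hence

$$J(w)\ge c(s/N)^{q/2}\ge c\varepsilon^{1+\gamma/2}.$$

By (6), $\mu\ge c_2\varepsilon$ for a constant $c_2>0$. Apply (7) with $a=c_2\varepsilon/8$ and use (8). We obtain (9) again. ∎

### Proof of Lemma 4

For $0<t<\Delta$, set

$$b_{T+t}=\frac H\Delta-\int_0^t\frac{dB_{T+u}}{\Delta-u}.$$

Then $\mathbb Eb_{T+t}^2\le\|H\|_{L^2}^2/\Delta^2+1/(\Delta-t)$. The cost bound follows because $x\mapsto x^{q/2}$ is subadditive.

By the stochastic Fubini theorem, for $\Delta'<\Delta$,

$$\int_0^{\Delta'}b_{T+t}\,dt=\frac{\Delta'}\Delta H-\int_0^{\Delta'}\frac{\Delta'-u}{\Delta-u}\,dB_{T+u}.$$

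Letting $\Delta'\uparrow\Delta$ in $L^2$ gives $H-(B_{T+\Delta}-B_T)$. The extended triple therefore has zero deficit. ∎

### Proof of Proposition 1

**Rescaling.** Give controls on $[0,1]$ the norm $[b]_q=(\int_0^1\|b_t\|_{L^2}^qdt)^{1/q}$. Those of finite norm form a closed subspace of $L^q([0,1];L^2)$, which is reflexive and strictly convex because $q>1$. For $(\theta,\kappa)\in\mathbb R^2$, define

$$F(\theta,\kappa)=\min\Big\{[b]_q:\ \theta S+B_1+\int_0^1b_t\,dt\ge\kappa\ \text{ a.s.}\Big\}.$$

The constraint set is closed and convex. It is nonempty by the construction in Lemma 4. So the minimum is attained at a unique control. This control is nonzero, and it is nonnegative because its positive part also satisfies the constraint. The function $F$ is finite and convex, hence continuous.

By A4, $S$ takes both signs, so no plan has $T=0$. By Brownian scaling, the least cost for given $(\alpha,T)$ is

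$$\kappa^{-\gamma}F(\theta,\kappa)^q,\qquad\theta=\alpha/\sqrt T,\quad\kappa=1/\sqrt T.\tag{10}$$

**Existence.** For $\kappa,r\ge0$ and $\theta\in\mathbb R$,

$$\|(\kappa-\theta S-rG)_+\|_{L^2}\ge c(\kappa+|\theta|+r).\tag{11}$$

Indeed, the left side is continuous, homogeneous of degree one and positive away from the origin. Since $[b]_q\ge\|\int_0^1b_tdt\|_{L^2}$, we get $F(\theta,\kappa)\ge c(1+|\theta|+\kappa)$ for $\kappa\ge0$, with $c$ independent of $\gamma$. As $q>\gamma$, the function (10) has compact sublevel sets in $\mathbb R\times(0,\infty)$. Thus $V$ is positive, finite and attained. It remains to show that the minimizer is unique and has $\theta>0$.

**An optimal control has no slack.** Suppose that the optimal $b$ at $(\theta,\kappa)$ exceeds its constraint by at least $Z$, where $Z>0$ is a function of $S$. Let

$$b'_t=b_t\,\mathbf 1\Big\{\int_0^tb_u\,du>Z\Big\}.$$

Then $\int b'\ge\int b-Z$, so $b'$ satisfies the constraint. Since $b\ge0$ and $b\ne0$, we have $[b']_q<[b]_q$. This contradicts optimality.

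**Uniqueness.** The minimizers of (10) are the zeros of the nonnegative convex function $F(\theta,\kappa)-V^{1/q}\kappa^{\gamma/q}$. Since $\kappa^{\gamma/q}$ is strictly concave, they share one value $\kappa_*$.

Suppose that $\theta_1\ne\theta_2$ are both optimal. Their midpoint is then optimal too, with the same value of $F$. The average of the two optimal controls satisfies the constraint at the midpoint, so strict convexity of the norm forces the two controls to coincide. At the midpoint, this common control is optimal and has slack at least $|\theta_1-\theta_2||S|/2>0$. This is impossible.

**Positivity.** At $\theta=0$, averaging a control over $S$ preserves the constraint and does not increase the norm. Hence the optimal control $b$ at $(0,\kappa_*-\theta\mathbb ES)$ is independent of $S$. The control $b_t-\theta(S-\mathbb ES)$ satisfies the constraint at $(\theta,\kappa_*)$, and its second moment is at most $\mathbb Eb_t^2+\theta^2$. Thus, for $\theta>0$,

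$$F(\theta,\kappa_*)^q\le F(0,\kappa_*-\theta\mathbb ES)^q+\theta^q.$$

The absence of slack gives $F(0,\kappa_*-1)<F(0,\kappa_*)$. By convexity, $F(0,\kappa_*-t)\le F(0,\kappa_*)-ct$ for $0\le t\le1$. Since $\mathbb ES>0$ and $q>1$, it follows that $F(\theta,\kappa_*)<F(0,\kappa_*)$ for small $\theta>0$. By convexity in $\theta$, the minimizer is positive. ∎

### Proof of Proposition 2

Fix $\delta\in(0,1)$ and take an optimal plan $(\alpha_*,T_*,b)$ with $b\ge0$. We approximate $b$ in $L^q([0,T_*];L^2)$ in three stages. First replace it, on each interval of a fine grid, by its average over the preceding interval. Then condition on $S$ and on the past Brownian increments of a finer grid. Finally add a small positive constant.

This gives a control on $K$ intervals of length $\Delta$, whose value on the $j$th interval is a positive function $\varphi_j$ of $S$ and the first $j-1$ normalized increments. We may arrange that its cost is at most $V+\delta$ and that its deficit has $L^2$ norm below $\delta$.

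For $j=1,\dots,K$, let $U^j_i=\varphi_j(S_i,g_i^1,\dots,g_i^{j-1})$. Apply Lemma 2 with

$$u=U^j/\|U^j\|,\qquad k=\lceil(1+\delta)N\Delta\,\mathbb E\varphi_j^2\rceil,$$

obtaining $z^j$, $g^j$ and $\lambda_j$. The rows $(S_i,g_i^1,\dots,g_i^K)$ are i.i.d. By the law of large numbers, $\lambda_j\ge\sqrt\Delta\,\|U^j\|$ with high probability. The margins $M_i$ of $w^0=\alpha_*\beta+\sqrt\Delta\sum_jz^j$ then satisfy

$$M_i\ge\alpha_*S_i+\sum_j\big(\sqrt\Delta\,g_i^j+\Delta U_i^j\big).$$

The law of large numbers now gives $\|(1-M)_+\|^2\le\delta^2n$ with high probability. Since $J(\beta)\to0$,

$$J(w^0)\le\sum_j\Delta^{\gamma/2}\big((1+\delta)\Delta\,\mathbb E\varphi_j^2\big)^{q/2}+o(1)\le(1+\delta)(V+\delta)+o(1).$$

Apply Lemma 3 with $m=n$ and rescale by $1+o(1)$. The result is feasible and has $J\le(1+\delta)(V+\delta)+C\delta^\gamma+o(1)$. As $\delta$ is arbitrary, the proposition follows. ∎

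### Proof of Lemma 5

Uniformly in $k\le\Gamma N$,

$$\log\binom pk\le kL+k\log\frac{en}k=\frac{nk}{2N}+o(n).\tag{12}$$

The operator norm of an $n\times k$ standard Gaussian matrix exceeds $\sqrt n+\sqrt k+t$ with probability at most $2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Take $k=\lceil N\rceil$ and $t=2\sqrt n$. By (12), with high probability all submatrices of $\Xi$ with $k$ columns have norm at most $4\sqrt n$. Cut $v$ into blocks of $k$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt k$. This proves (4).

For a fixed orthonormal tuple, Markov's inequality shows that the left side of (5) exceeds $\log\mathbb Ee^\psi+t$ with probability at most $e^{-nt}$. For fixed $\rho>0$, the orthonormal tuples on a given support have a $\rho$-net, consisting of orthonormal tuples, of size $(C_K/\rho)^{Kk}=e^{o(n)}$. Take $t=k/(2N)+\delta/2$ and sum over $k$, supports and nets. By (12), the total probability tends to zero.

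By (4), passing to the nearest net point changes the left side of (5) by at most $C\rho$, where $C$ depends on $\psi,K,\Gamma$. Choose $\rho$ so that $C\rho\le\delta/2$. ∎

### Proof of Theorem 2

**Step 1: boundedness.** Let $w=\alpha\beta+v$ be feasible, with $v\perp\beta$. With high probability, the sets $\{i:S_i>0\}$ and $\{i:S_i<0\}$ have sizes of order $n$, and the means of $S_i$ on them are bounded away from zero.

Average the constraints over the set on which $\alpha S_i\le0$. Lemma 1 gives $1+c|\alpha|\le C\|v\|_1/\sqrt N$. Feasibility also gives $|\langle\xi_i,v\rangle|\le\langle\xi_i,v\rangle+2|\alpha S_i|$. Averaging this over all observations and using Lemma 1 again, we obtain

$$1+|\alpha|+\|v\|\le C\|v\|_1/\sqrt N.\tag{13}$$

By (2) and (13), $\|w\|^\gamma\le CJ(v)\le CJ(w)+o(1)\|w\|^\gamma$. So $\|w\|$ is bounded whenever $J(w)$ is.

**Step 2: reduction to deterministic sequences.** In each dimension, fix a countable family of bounded Lipschitz functions such that every bounded continuous function is a bounded pointwise limit of its members. Consider (4), (13), Proposition 2 and (5), for these functions and all rational parameters. This is a countable list of statements. A diagonal argument gives events $\Omega_n$, with $P(\Omega_n)\to1$, on which each statement holds for all large $n$.

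Fix outcomes in $\Omega_n$ and $A_n$-approximate vectors $\hat w=\alpha_n\beta+v$, with $v\perp\beta$. By Step 1, any subsequence has a further subsequence along which

$$\alpha_n\to\alpha,\qquad\|v\|^2\to T,\qquad J(\hat w)\to J_\infty\le V.$$

Then also $J(v)\to J_\infty$, since $J(\beta)\to0$. It suffices to prove $(\alpha,T,J_\infty)=(\alpha_*,T_*,V)$. We pass to further subsequences when needed.

**Step 3: blocks of equal variance.** Let $v^0$ consist of the $\lceil\sqrt N\rceil$ largest entries of $v$, and let $\|v^0\|^2\to T_0$. Since $\|v^0\|_1/\sqrt N\to0$, inequality (13) and inequality (2) for $v-v^0$ show that $T_0<T$.

The remaining entries tend to zero uniformly. Fix $K\ge2$. In decreasing order of magnitude, cut these entries into consecutive blocks $v^1,\dots,v^K$ with

$$\|v^k\|^2\to\Delta=(T-T_0)/K.$$

Let $m_k$ be the number of nonzero entries of $v^k$. For $1\le k<K$, every entry of $v^{k+1}$ has magnitude at most $\|v^k\|/\sqrt{m_k}$. Hence $m_{k+1}\ge(1-o(1))m_k$ and

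$$J(v^{k+1})\ge N^{-q/2}\|v^{k+1}\|^2\Big(\frac{\|v^k\|^2}{m_k}\Big)^{-q/2}=(1+o(1))\,\Delta^{\gamma/2}\Big(\frac{m_k}N\Big)^{q/2}.$$

We may therefore assume $m_k/N\to\sigma_k<\infty$ for $1\le k<K$, where

$$\sigma_1\le\dots\le\sigma_{K-1},\qquad\Delta^{\gamma/2}\sum_{k=1}^{K-1}\sigma_k^{q/2}\le J_\infty.\tag{14}$$

**Step 4: entropy.** Put $z^k=v^k/\|v^k\|$. By (4), the empirical laws of $(S_i,\langle\xi_i,z^0\rangle,\dots,\langle\xi_i,z^{K-1}\rangle)$ have bounded second moments. Let them converge weakly to the law of $(S,X_0,\dots,X_{K-1})$. If $T_0=0$, omit $z^0$ and $X_0$ throughout; in that case $\|\Xi v^0\|=o(\sqrt n)$ by (4).

We use the Donsker–Varadhan formula

$$\mathrm{KL}(\nu\,\|\,\nu_0)=\sup_\psi\Big\{\int\psi\,d\nu-\log\int e^\psi d\nu_0\Big\},$$

where $\psi$ ranges over bounded continuous functions, together with the chain rule for relative entropy (Dupuis and Ellis, 1997). By (5), the law of $(S,X_0,\dots,X_k)$ has relative entropy at most $(\sigma_1+\dots+\sigma_k)/2$ with respect to the law of $S_1$ times a standard Gaussian measure. The case $k=0$ shows that $S$ has the correct law and that $X_0$ is an independent standard normal variable.

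Let $e_k$ be twice the expected relative entropy, with respect to $N(0,1)$, of the conditional law of $X_k$ given $(S,X_0,\dots,X_{k-1})$. The chain rule gives

$$e_1+\dots+e_k\le\sigma_1+\dots+\sigma_k\qquad(1\le k<K).$$

Indices with $\sigma_k=0$ form an initial segment and have $e_k=0$. For the other indices, concavity gives

$$e_k^{q/2}-\sigma_k^{q/2}\le\tfrac q2\,\sigma_k^{-\gamma/2}(e_k-\sigma_k).$$

The weights $\sigma_k^{-\gamma/2}$ are positive and nonincreasing, and the partial sums of $e_k-\sigma_k$ are nonpositive. Summation by parts and (14) yield

$$\Delta^{\gamma/2}\sum_{k=1}^{K-1}e_k^{q/2}\le J_\infty.\tag{15}$$

Dropping the last block violates the $i$th constraint by at most $|\langle\xi_i,v^K\rangle|$. By (4), (2) and the portmanteau theorem,

$$\Big\|\Big(1-\alpha S-\sqrt{T_0}X_0-\sqrt\Delta\sum_{k=1}^{K-1}X_k\Big)_+\Big\|_{L^2}\le4\sqrt\Delta+4\big(V\Delta^{1-\gamma}\big)^{1/q}.\tag{16}$$

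**Step 5: from entropy to a control.** Talagrand (1996) shows that if $X$ has law $\nu$ on $\mathbb R$ and is the monotone transform of a standard normal $G$, then $\mathbb E(X-G)^2\le2\,\mathrm{KL}(\nu\,\|\,N(0,1))$.

Put $t_k=T_0+k\Delta$ and $G_k=(B_{t_k}-B_{t_{k-1}})/\sqrt\Delta$. Realize $X_0$ as $B_{T_0}/\sqrt{T_0}$. Successively realize $X_k$ as the monotone transform of $G_k$ that has the required conditional law. Then $X_k$ is known at time $t_k$, and $\mathbb E(X_k-G_k)^2\le e_k$.

Set $b_t=0$ for $t\le t_1$, and

$$b_t=(X_k-G_k)/\sqrt\Delta\qquad\text{for }t_k<t\le t_{k+1},\quad1\le k<K.$$

The delay of one block makes $b$ a control. By (15), its cost is at most $J_\infty$. Moreover,

$$\alpha S+B_T+\int_0^Tb_t\,dt=\alpha S+\sqrt{T_0}X_0+\sqrt\Delta\sum_{k=1}^{K-1}X_k+\sqrt\Delta\,G_K.$$

By (16), its deficit has $L^2$ norm at most $\delta_K=5\sqrt\Delta+4(V\Delta^{1-\gamma})^{1/q}$. Since $\gamma<1$, $\delta_K\to0$ as $K\to\infty$.

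Lemma 4 now gives a plan with parameters $(\alpha,T+\delta_K^2)$ and cost at most $J_\infty+(1+2/\gamma)\delta_K^\gamma$. The numbers $\alpha,T,J_\infty$ were fixed before $K$. Letting $K\to\infty$ shows that $J_\infty=V$, and Proposition 1 gives $(\alpha,T)=(\alpha_*,T_*)$.

The error formulas follow from the definition of $\mathcal E$ and from $\mathcal R(\alpha\beta+v)=P(\alpha S+\|v\|G\le0)$. ∎

### Proof of Corollaries 1 and 3

Flips at a fixed rate satisfy A4. The limiting error is $\eta+(1-2\eta)\pi^{-1}\arctan(1/\theta_\gamma)$, which lies in $(\eta,1/2)$. For fixed $\eta\le\eta_0$, Theorem 1 also applies, with $\varepsilon\to\eta^{1/3}$, and gives the order of this limit. Corollary 3 is the case $\gamma=2/D$ of the two theorems. ∎

### Proof of Corollary 2

We write $V_\gamma$ and $F_\gamma$ to show the dependence on $\gamma$.

**Part 1.** Let $V_1=\min_a\|(1-aS)_+\|_{L^2}$. Every minimizing $a$ is positive, because the convex function $\mathbb E(1-aS)_+^2$ has derivative $-2\mathbb ES<0$ at zero. Apply Lemma 4 with $T=0$, let $\gamma\uparrow1$, and then let $\Delta\downarrow0$. This gives $\limsup V_\gamma\le V_1$.

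By Hölder's inequality and (11),

$$V_\gamma\ge T_*^{\gamma-1}\big\|(1-\alpha_*S-\sqrt{T_*}G)_+\big\|_{L^2}^q\ge c\big(1+\alpha_*+\sqrt{T_*}\big)^\gamma.$$

So $(\alpha_*,T_*)$ stays bounded, and $\liminf T_*^{\gamma-1}\ge1$. Every cluster point $(\alpha,T)$ therefore satisfies $\|(1-\alpha S-\sqrt TG)_+\|_{L^2}\le V_1$. Jensen's inequality in $G$ is strict for $T>0$, so $T=0$, and then $\alpha>0$. Hence $\theta_\gamma\to\infty$.

**Part 2.** Define $F_0$ as in Proposition 1, with $q=2$. We use Föllmer's entropy formula (Lehec, 2013). It states that the relative entropy of the law of $B+\int b$, with respect to Wiener measure, is at most $\frac12\mathbb E\int_0^1b_t^2dt$. It also states that every law of finite relative entropy is obtained with equality, possibly in a larger filtration for which $B$ is a Brownian motion.

A larger filtration does not change our minimum. Indeed, conditioning $b_t$ on $(S,B)$ gives a control, preserves the constraint and does not increase the norm. The least relative entropy of a law carried by an event is minus the logarithm of its probability. Applying these facts conditionally on $S$, we get

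$$F_0(\theta,\kappa)^2=-2\,\mathbb E\log\Phi(\theta S-\kappa).$$

The norms $[b]_q$ increase with $q$, so $F_\gamma\le F_0$. Conversely, as $\gamma\downarrow0$ the optimal controls are bounded in $[\,\cdot\,]_{q'}$ for each fixed $q'\in(1,2)$. A weak cluster point satisfies the constraint and has $[b]_{q'}\le\lim F_\gamma$ for all such $q'$, hence also for $q'=2$. Thus $F_\gamma\to F_0$ pointwise, and by convexity locally uniformly.

By (10), $\limsup V_\gamma\le\min_{\theta,\,\kappa\ge0}F_0(\theta,\kappa)^2$. The bound $F_\gamma\ge c(1+|\theta|+\kappa)$ keeps the minimizers $(\theta_\gamma,\kappa_\gamma)$ bounded, so $\liminf\kappa_\gamma^{-\gamma}\ge1$. Every cluster point therefore minimizes $F_0$ over $\kappa\ge0$. The function $F_0^2$ is strictly increasing in $\kappa$ and strictly convex in $\theta$. Its unique minimizer has $\kappa=0$ and $\theta=\arg\max_\theta\mathbb E\log\Phi(\theta S)$. ∎
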